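# Multi-Sensor Scheduling with Convex Event Triggers and Feedback: A Polylogarithmic Limit on the Gain over Offline Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event triggers let a remote estimator learn from silence, and feedback lets each trigger adapt to everything sent so far. We bound the communication that the two together can save. Consider a linear Gaussian system with measurements of dimension at most $s$. Each sensor stays silent when its measurement lies in a closed convex set, which may be random and may depend on all earlier packets of all sensors. If the average communication rate is at most $\lambda$, then a randomized offline schedule of rate $O(\lambda(s+\ln(1/\lambda))^6)$, used with a Kalman filter, has no larger expected error covariance at any time than the exact event-based estimator. The constant is large but absolute: it does not depend on the plant, the noise, the horizon or the number of sensors. At least one logarithm is necessary. The bound extends to LQG control, and it implies that optimal trigger design is hard to approximate unless NP has quasi-polynomial algorithms. For Gaussian-shaped stochastic triggers, the sharp factor is three.

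## I. Introduction

In a networked estimation system, transmissions can be scheduled in advance or triggered by the data. An offline schedule needs only a Kalman filter. An event trigger selects informative measurements and conveys information when it does not fire, but it generally leads to a nonlinear filtering problem. Weerakkody et al. [1], building on Han et al. [2], avoid this problem with stochastic triggers that keep the state conditionally Gaussian. They then seek the lowest communication rate compatible with a given error covariance. Behind their design problem lies a basic question: how far below the best offline rate can triggering go?

The question is hardest when triggers have memory or feedback. Send-on-delta sampling [3] centers the trigger at the last packet. Innovation triggers [2], [4] center it at the remote prediction, which makes them suitable for unstable plants. Under threshold rules of this kind, the posterior is a Gaussian restricted by many correlated and adaptively chosen constraints. A trigger can then cut close to a sharp edge of the posterior while rarely firing.

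We first recall earlier comparisons. Åström and Bernhardsson [5] found a factor of three between event-based and periodic sampling of a scalar integrator. Meister et al. [6] showed that level triggering loses its advantage in large consensus networks. Trimpe and Campi [7] compared common triggers on a scalar process, and deterministic and stochastic triggers are compared in [8], [9]. Msechu and Giannakis [10] studied censoring with independent sensor noise using Cramér–Rao bounds. We know of no published converse that allows feedback and is uniform over plants and networks.

Our main result, Theorem 2, is such a converse for triggers with convex silence sets. Any such policy of rate $\lambda$, with measurements of dimension at most $s$, is matched in expected error covariance by a randomized offline schedule of rate
$$O\big(\lambda\,(s+\ln(1/\lambda))^6\big).$$
No stability, detectability, independence or noise floor is assumed. We deduce the same bound for LQG control and a conditional inapproximability result for the design problem of [1]. We also prove that the stochastic triggers of [1], [2] never save more than a factor of three. We do not treat nonconvex silence sets, and we do not determine the best exponent, which lies between 1 and 6. Our constant makes the main bound informative only at very low rates.

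Several ideas are adapted from other work. Lemma 1 is a weighted Bayesian Cramér–Rao bound in the sense of [11], and the auxiliary observation in Theorem 1 is a step of stochastic localization [12]. Lemma 3 draws on Gaussian perimeter estimates [13], on the freezing of tight constraints [14], and on entropy bounds for selection bias [15]. The determinant argument in Lemma 4 resembles that of online row sampling [16].

Section II gives the model. Section III constructs the offline schedule and Section IV bounds its rate. Section V treats trigger design and Section VI gives an example. Two proofs are deferred to the appendix.

*Notation:* $X'$ is the transpose of $X$, $X^\dagger$ its pseudoinverse and $\|X\|$ its operator norm. Matrix inequalities are in the positive semidefinite order. We write $|\cdot|$ for the Euclidean norm of a vector and the size of a set. $H(\cdot)$ is entropy in nats. For a set $F$ of integers, $F_{<j}$ and $F_{\le j}$ contain its elements less than $j$ and at most $j$.

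## II. Problem Setup

Consider, over a finite horizon, the system
$$x_{k+1}=A_kx_k+w_k,\qquad y_k^{(i)}=C_k^{(i)}x_k+v_k^{(i)},\qquad i=1,\dots,m. \tag{1}$$
Each measurement has dimension at most $s$. The initial state and the noises are jointly Gaussian with zero mean and arbitrary, possibly singular, covariance.

We call a sensor–time pair a *slot*. Number the slots $j=1,\dots,N$ in time order, breaking ties arbitrarily. All variables in (1) are linear functions of one vector $g\sim\mathcal N(0,I_n)$, so the measurement in slot $j$ is
$$y_j=U_jg.$$
Only this representation will be used. Thus $y_j$ may also be a local Kalman estimate, or any other linear statistic of dimension at most $s$.

Let $\gamma_j=1$ if $y_j$ is sent and $\gamma_j=0$ otherwise. Let $\omega$ be a random seed independent of $g$. The information after slot $j$ is
$$\mathcal I_j\triangleq\{\omega,\ \gamma_i,\ \gamma_iy_i:\ i\le j\}.$$
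A *convex policy* chooses a closed convex *silence set* $Z_j$, possibly empty, as a measurable function of $\mathcal I_{j-1}$, and sets
$$\gamma_j=0\iff y_j\in Z_j. \tag{2}$$
We write $T\triangleq\{j:\gamma_j=1\}$. The *rate* of the policy is $\mathbb E|T|/N$.

This class contains send-on-delta and innovation thresholds, and it allows sensors to overhear one another. It also contains the stochastic triggers of [1], [2], whose silence sets are ellipsoids once their uniform random variables are included in $\omega$. Giving $\omega$ to the estimator can only reduce its expected error.

For a set $F$ of slots, let $y_F=(y_j)_{j\in F}$ and
$$P_F\triangleq\operatorname{Cov}(g\mid y_F).$$
This is the orthogonal projection onto $\bigcap_{j\in F}\ker U_j$.

An *offline schedule* is a random set $S$ of slots that is independent of $g$. Its rate is $\mathbb E|S|/N$. It *dominates* a policy if
$$\mathbb E\,P_{S_{\le j}}\le\mathbb E\operatorname{Cov}(g\mid\mathcal I_j),\qquad j=1,\dots,N. \tag{3}$$
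Every state is linear in $g$. Hence (3) implies that the Kalman filter under $S$ has no larger expected error covariance than the minimum mean squared error estimator under the policy. The same holds for prediction and smoothing.

## III. Offline Schedule Design

The schedule is obtained by simulating the policy and recording the slots that fire or nearly fire. For $F\subseteq\{1,\dots,j-1\}$, define the *margin*
$$d_j(F)\triangleq\inf\{|h|:\ P_Fh=h,\ U_j(g+h)\notin Z_j\}, \tag{4}$$
where $Z_j$ is held at its realized value and $\inf\emptyset=\infty$. The margin measures the smallest perturbation that triggers slot $j$ without changing $y_F$. For fixed $F$ it is a function of $y_j$ and $Z_j$. It is nondecreasing in $F$, and it vanishes for $j\in T$.

Fix a positive integer $\beta$ and put $L=4\beta^2$.

1. Simulate the system and the policy. Draw independent exponential variables $\theta_j$ with mean $1/\beta$.
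2. Build a set $G$ recursively. With $d_j\triangleq d_j(G_{<j})$, put $j$ in $G$ if $d_j\le\theta_j$. Note that $T\subseteq G$.
3. Form $R$ by adding to $G$ each $j\notin G$, independently, with probability $\cosh^{-2}(\beta(d_j-\theta_j))$.
4. Let $S$ be the union of $L$ independent copies of $R$, all independent of the real system.

**Theorem 1.** *For every convex policy and every positive integer $\beta$, the schedule $S$ dominates the policy, and*
$$\Pr(j\in S)\le20\beta^2\Pr(j\in G),\qquad j=1,\dots,N.$$

We use two lemmas. In the filter of [1], silence acts exactly as a noisy measurement. The first lemma, proved in the appendix, shows that an inequality of this form holds for hard constraints.

**Lemma 1.** *Let $B_1,\dots,B_q$ be matrices with $\|B_j\|\le1$, and let $e_j$ be real functions with*
$$|e_j(z)-e_j(\tilde z)|\le|B_j(z-\tilde z)|.$$
*Let $z$ have the law $\mathcal N(\bar z,I)$ conditioned on the nonempty set $\Omega=\{e_j>0\text{ for all }j\}$. With $\psi_j=\sinh^{-2}(e_j(z)/2)$,*
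$$\operatorname{Cov}(z)\ge\mathbb E\Big(I+\sum_j\psi_jB_j'B_j\Big)^{-1}.$$

The second lemma exchanges noisy measurements for occasional exact ones.

**Lemma 2.** *Fix a set $F$. Suppose that $y_j$ is observed for $j\in F$, and that $B_jg+\xi_j$ is observed for $j\notin F$. Here the $\xi_j$ are independent standard Gaussian noises, and $B_jg$ is a linear function of $y_j$ and $y_{F_{<j}}$. Let $\Sigma_j$ be the covariance of $g$ given the observations up to slot $j$, and put $\varrho_j=\|B_j\Sigma_{j-1}B_j'\|$.*

*If $R\supseteq F$ contains each $j\notin F$ independently with probability $p_j\ge\varrho_j/(1+\varrho_j)$, then $\mathbb E P_{R_{\le k}}\le\Sigma_k$ for every slot $k$.*

*Proof.* Take the slots $j\le k$ outside $F$ in decreasing order. Replace the noisy observation by $y_j$ with probability $p_j$, and by nothing otherwise.

When slot $j$ is replaced, let $\Sigma$ be the covariance given all other current observations. The earlier observations are unchanged, so $\Sigma\le\Sigma_{j-1}$. Since $1/(1+t)\le p_j/t$ for $0<t\le\varrho_j$,
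$$\Sigma B_j'(I+B_j\Sigma B_j')^{-1}B_j\Sigma\le p_j\,\Sigma B_j'(B_j\Sigma B_j')^\dagger B_j\Sigma .$$
The left side is the covariance reduction due to the noisy observation. The right side is $p_j$ times the reduction due to $B_jg$, which $y_j$ reveals. Hence no replacement increases the expected covariance. ∎

*Proof of Theorem 1.* *Rate step.* The variable $\theta_j$ is independent of $d_j$, so $\Pr(j\in G\mid d_j)=e^{-\beta d_j}$. For finite $d_j$,
$$\Pr(j\in R\setminus G\mid d_j)\le\int_0^{d_j}\beta e^{-\beta\theta}\,4e^{-2\beta(d_j-\theta)}\,d\theta\le4e^{-\beta d_j}.$$
For infinite $d_j$ this probability is zero. Thus $\Pr(j\in R)\le5\Pr(j\in G)$, and a union bound gives the rate estimate.

*Conditioning step.* Fix a slot $k$ and set
$$M=\mathbb E\operatorname{Cov}(g\mid\mathcal I_k),\qquad \bar P=\mathbb EP_{R_{\le k}}.$$
Let $\mathcal G$ consist of $\omega$, all the $\theta_j$, the set $G_{\le k}$ and the values $y_{G_{\le k}}$. Slots outside $G$ are silent, so by induction on the slots $\mathcal G$ determines $\mathcal I_k$.

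Given $\mathcal G$, the vector $g$ is standard Gaussian on the affine space
$$\{z:U_jz=y_j,\ j\in G_{\le k}\},$$
conditioned on $d_j>\theta_j$ for all $j\le k$ outside $G$.

Let $\Pi_j$ be the orthogonal projection onto the range of $P_{G_{<j}}U_j'$. For $z,\tilde z$ in the affine space, $U_j(z-\tilde z)=U_j\Pi_j(z-\tilde z)$. Viewing the margin as a function on this space, (4) gives
$$|d_j(z)-d_j(\tilde z)|\le|\Pi_j(z-\tilde z)|,$$
unless $d_j$ is identically infinite. In that case the constraint is omitted.

Now reveal also $\tilde g=g+(L-1)^{-1/2}\xi$, where $\xi\sim\mathcal N(0,I)$ is independent of everything else. The constraints are unchanged, and the underlying Gaussian has covariance $I/L$ on the affine space. Apply Lemma 1 to $\sqrt L\,g$ with $e_j=\sqrt L(d_j-\theta_j)$ and take expectations. This gives
$$L\,\mathbb E\operatorname{Cov}(g\mid\mathcal G,\tilde g)\ge\mathbb E\Sigma_k,$$
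where $\Sigma_k$ is the matrix of Lemma 2 for
$$F=G,\qquad B_j=\sqrt{\psi_j}\,\Pi_j,\qquad\psi_j=\sinh^{-2}(\beta(d_j-\theta_j)).$$
Here $\varrho_j\le\psi_j$, and $\psi_j/(1+\psi_j)$ is the probability used in step 3. Lemma 2, applied to each realization of these data, gives $\mathbb E\Sigma_k\ge\bar P$.

On the other hand, let $\hat g=\mathbb E[g\mid\mathcal I_k]$. The estimator
$$\hat g+(L-1)M(I+(L-1)M)^{-1}(\tilde g-\hat g)$$
has error covariance $M(I+(L-1)M)^{-1}$. Therefore
$$\bar P\le LM(I+(L-1)M)^{-1}.$$
The map $t\mapsto t/(L-(L-1)t)$ is operator monotone on $[0,1]$ and is the inverse of $t\mapsto Lt/(1+(L-1)t)$. It follows that
$$\bar P\,(LI-(L-1)\bar P)^{-1}\le M. \tag{5}$$

*Averaging step.* Let $P^1,\dots,P^L$ be the independent copies of $P_{R_{\le k}}$ from step 4. Given a vector $a$, put
$$b=L(LI-(L-1)\bar P)^{-1}a,\qquad \zeta=\frac1L\sum_{r=1}^L(I-P^r)b.$$
Then $P_{S_{\le k}}\zeta=0$ and $a-\mathbb E\zeta=\bar Pb/L$. Hence
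$$\begin{aligned}a'(\mathbb EP_{S_{\le k}})a\le\mathbb E|a-\zeta|^2&=\frac{b'\bar P^2b}{L^2}+\frac{b'\bar P(I-\bar P)b}{L}\\&=a'\bar P(LI-(L-1)\bar P)^{-1}a .\end{aligned}$$
Together with (5), this proves (3). ∎

## IV. Performance Analysis

**Theorem 2.** *There is an absolute constant $c_0$ with the following property. Consider system (1) with measurements of dimension at most $s$, and let $0<\lambda\le1$. Every convex policy of rate at most $\lambda$ is dominated by an offline schedule of rate at most*
$$c_0\,\lambda\,\big(s+\ln(1/\lambda)\big)^6. \tag{6}$$

By Theorem 1, it suffices to bound $\mathbb E|G|$. With feedback this cannot be done slot by slot, since a slot may often be close to firing and yet almost never fire. We show that such slots are largely redundant: once a few are revealed, the margins of the others become large.

Define
$$\ell\triangleq\ln(e/\lambda),\qquad\kappa\triangleq16\ell+4s,\qquad\epsilon\triangleq\frac1{60\kappa}.$$
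For any random set $F$ of slots, comparison with the distribution $\lambda^{|F|}(1+\lambda)^{-N}$ gives
$$H(F)\le(\ell-1)\,\mathbb E|F|+\lambda N. \tag{7}$$

Given $\mathcal I_N$, the vector $g$ is known to lie in the convex cell
$$K_0\triangleq\{z:\ U_jz=y_j\ (j\in T),\ \ U_jz\in Z_j\ (j\notin T)\}.$$
The next lemma, proved in the appendix, says that $g$ lies well inside this cell in all but a few directions.

**Lemma 3.** *For a convex policy of rate at most $\lambda$, there is a random symmetric matrix $\Gamma$ with $0\le\Gamma\le I$ and $\mathbb E\operatorname{tr}(I-\Gamma)\le2\kappa\lambda N$ such that, almost surely,*
$$g+\Gamma h\in K_0\qquad\text{for all }|h|\le\frac1{2\kappa}.$$

The matrix $\Gamma$ depends on the whole horizon, whereas a margin involves only earlier slots. The following lemma bridges this difference.

**Lemma 4.** *For a convex policy of rate at most $\lambda$, let $J$ be any random set disjoint from $T$ such that*
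$$d_j\big((T\cup J)_{<j}\big)\le\epsilon\qquad\text{for all }j\in J.$$
*Then $\mathbb E|J|\le6\kappa^2\lambda N$.*

*Proof.* Put $\eta=e^{-2\ell}/(2s^{3/2})$, so that $2\le\ln(1/\eta)\le\kappa$. Build a set $F$ recursively: $j\in F$ if $j\in T$, or if $j\in J$ and $d_j(F_{<j})\le\eta$.

*Very small margins.* Let $z$ be standard Gaussian in dimension at most $s$, and let $K$ be closed and convex. Suppose $z\in K$ is within distance $\eta$ of the complement. Then a step of length $2\sqrt s\,\eta$ in one of the at most $2s$ signed coordinate directions leaves $K$, because the convex hull of these steps contains a ball of radius $2\eta$. Each line meets $K$ in an interval, so
$$\Pr\big(z\in K,\ \operatorname{dist}(z,K^c)\le\eta\big)\le2s\cdot\frac{2\sqrt s\,\eta}{\sqrt{2\pi}}\le e^{-2\ell}. \tag{8}$$

Fix $\omega$ and sets $\mathsf t\subseteq\mathsf f$. Compute each $Z_j$ from $y_{\mathsf t_{<j}}$ as though $T=\mathsf t$. The event $\{T=\mathsf t,F=\mathsf f\}$ requires
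$$y_j\in Z_j\quad\text{and}\quad d_j(\mathsf f_{<j})\le\eta\qquad\text{for every }j\in\mathsf f\setminus\mathsf t.$$
The condition at $j$ is determined by $y_{\mathsf f_{\le j}}$. Given $y_{\mathsf f_{<j}}$, it is an event of the form (8) for the normalized innovation of $y_j$. Thus
$$\Pr(T=\mathsf t,F=\mathsf f\mid\omega)\le e^{-2\ell|\mathsf f\setminus\mathsf t|}.$$
Applying (7) to $T$ and to $F\setminus T$, we obtain
$$2\ell\,\mathbb E|F\setminus T|\le H(T,F\mid\omega)\le(\ell+1)\lambda N+(\ell-1)\mathbb E|F\setminus T|.$$
Therefore
$$\mathbb E|F\setminus T|\le\lambda N. \tag{9}$$

*Remaining margins.* Fix a realization and let $q=|J\setminus F|$. For $j\in J\setminus F$, choose $h_j$ in the range of $P_{(T\cup J)_{<j}}$ with $|h_j|\le2\epsilon$ and $U_j(g+h_j)\notin Z_j$. Since $y_j\in Z_j$, strict separation gives a vector $u_j$ in the row space of $U_j$ such that
$$u_j'h_j=1,\qquad u_j'h<1\ \text{ whenever }U_j(g+h)\in Z_j.$$
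Put $\tilde u_j=P_{F_{<j}}u_j$. Then
$$|P_{(T\cup J)_{<j}}u_j|\ge30\kappa,\qquad|\tilde u_j|\le1/\eta,\qquad|\Gamma u_j|\le2\kappa. \tag{10}$$
The first bound follows from $u_j'h_j=1$, the second from $d_j(F_{<j})>\eta$, and the third from Lemma 3.

Let $\sigma_1\ge\dots\ge\sigma_q$ be the singular values of the matrix with rows $\tilde u_j'$. The projection $P_{(T\cup J)_{<j}}$ annihilates $u_j-\tilde u_j$ and every earlier $\tilde u_i$. By (10), each row is at distance at least $30\kappa$ from the span of the earlier rows. Hence
$$\prod_i\sigma_i^2\ge(900\kappa^2)^q. \tag{11}$$

Let $W$ be the span of the rows of $U_i$, $i\in F$, and of the eigenvectors of $\Gamma$ with eigenvalue below $1/2$. Its dimension $r$ is at most $s|F|+2\operatorname{tr}(I-\Gamma)$. By (9) and Lemma 3, $\mathbb Er\le5\kappa\lambda N$.

By (10), each $\tilde u_j$ is within distance $4\kappa$ of $W$. Consequently
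$$\sum_{i>r}\sigma_i^2\le16\kappa^2q,\qquad\sum_i\sigma_i^2\le q/\eta^2.$$
If $q>2r$, the arithmetic–geometric mean inequality gives
$$\prod_{i\le r}\sigma_i^2\le e^q\eta^{-2r},\qquad\prod_{i>r}\sigma_i^2\le(32\kappa^2)^q.$$
Since $900/(32e)>e^2$, comparison with (11) yields $q\le r\ln(1/\eta)$. This inequality also holds if $q\le2r$. Thus $\mathbb Eq\le5\kappa^2\lambda N$, and adding (9) proves the lemma. ∎

*Proof of Theorem 2.* Take $\beta=\lceil\ell/\epsilon\rceil\le4\kappa^2$. Then $\Pr(\theta_j>\epsilon)\le\lambda$. Let
$$J=\{j\in G\setminus T:\ \theta_j\le\epsilon\}.$$
Since $T\cup J\subseteq G$, monotonicity of the margin shows that $J$ satisfies the hypothesis of Lemma 4. Hence
$$\mathbb E|G|\le\mathbb E|T|+\lambda N+\mathbb E|J|\le7\kappa^2\lambda N.$$
Theorem 1 gives a dominating schedule of rate at most $2240\kappa^6\lambda$. Finally, $\kappa\le20(s+\ln(1/\lambda))$. ∎

**Remark 1.** The construction proceeds slot by slot, and $\beta$ does not depend on $N$. So if a policy on an infinite horizon has upper long-run rate below $\lambda$, one schedule satisfies (3) at all times and has upper long-run rate at most (6).

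**Remark 2.** Fix a cost that is a sum of error variances with nonnegative weights, and let $\alpha>0$. By Markov's inequality, some realization of $S$ has at most $1+\alpha$ times the cost of the policy and at most $1+1/\alpha$ times the rate (6). This realization is a deterministic schedule.

Control inputs were left to future work in [1]. Since Theorem 2 allows feedback, it covers them.

**Corollary 1.** *Add an input term $D_ku_k$ to (1), and assume that $w_k$ is independent of $x_0$, the earlier process noises and the measurement noises up to time $k$. Consider a finite-horizon quadratic cost with positive semidefinite state weights and positive definite input weights. Take any convex policy of rate at most $\lambda$ and any square-integrable causal controller based on the received information. Then an offline schedule of rate at most (6), with the Kalman filter and the LQR gains, has no larger expected cost.*

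*Proof.* Write $x_k=x_k^0+x_k^u$, where $x_k^0$ is the uncontrolled state and $x_k^u$ is known from earlier information. Subtracting the known part from each measurement translates its silence set. This defines a convex policy for the uncontrolled system with the same decisions and the same information.

Completion of squares writes the cost as a constant plus $\sum_k\mathbb E|\Phi_k(u_k+L_kx_k)|^2$, where $L_k$ are the LQR gains. Neither the constant nor the matrices depend on the policy. Each term is at least the minimum mean squared error for $\Phi_kL_kx_k^0$, with equality for the certainty-equivalent input. Theorem 2 now applies. ∎

We next consider *Gaussian-shaped triggers*, for which
$$\Pr(\gamma_j=0\mid g,\mathcal I_{j-1})=\alpha_j\exp\big(-\tfrac12(y_j-b_j)'Y_j(y_j-b_j)\big). \tag{12}$$
Here $\alpha_j\in[0,1]$, $b_j$ and $Y_j\ge0$ may depend on $\mathcal I_{j-1}$. As in [1], [2], the random variable used for each decision is now private and is not part of $\omega$.

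**Theorem 3.** *Every policy of the form (12) with rate $\lambda$ is dominated by an offline schedule of rate at most $1-(1-\lambda)^3\le3\lambda$.*

*Proof.* As observed in [1], [2], the likelihood of silence is proportional to that of a noisy measurement. The posterior is therefore Gaussian. Its covariance is the matrix $\Sigma_j$ of Lemma 2 with $F=T$ and $B_j=Y_j^{1/2}U_j$.

Let $q_j=\Pr(\gamma_j=1\mid\mathcal I_{j-1})$. Gaussian integration gives
$$1-q_j\le\det(I+B_j\Sigma_{j-1}B_j')^{-1/2}\le(1+\varrho_j)^{-1/2}.$$
Thus $p_j=1-(1-q_j)^2$ is admissible in Lemma 2. Simulate the policy once, and add each silent slot to $T$ with probability $p_j$. The resulting schedule dominates the policy. It contains $j$ with probability $\mathbb E[1-(1-q_j)^3]$, and Jensen's inequality gives the stated rate. ∎

## V. Optimization of Trigger Parameters

Problem 1 of [1] minimizes the sum of the sensor rates over time-invariant triggers (12) with $\alpha_j=1$ and $b_j=0$. Its constraint is $\overline P\le\Delta$, where $\overline P$ is the steady-state error covariance when all sensors stay silent. A semidefinite relaxation is proposed there. Offline sensor selection is known to be hard to approximate [17], and Theorem 2 transfers hardness of this kind to triggers.

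Given rational vectors $c_1,\dots,c_m$ and a nonzero rational vector $a$ in their span, let $k^*$ be the least number of the $c_i$ whose span contains $a$. We use the following result of Amaldi and Kann [18], based on the gap reduction of [19]. Unless NP has deterministic quasi-polynomial algorithms, there is no $\alpha>0$ for which $k^*$ can be approximated in polynomial time within a factor $2^{(\log m)^{1-\alpha}}$.

**Corollary 2.** *Under the same complexity assumption, for every $\alpha\in(0,1)$, neither of the following can be approximated in polynomial time within a factor $2^{(\log m)^{1-\alpha}}$:*

1. *the infimum of $\mathbb E|T|$ over convex policies whose expected error covariance at a single time step is at most $\Delta$;*
2. *the optimal value of Problem 1 of [1].*

*This holds for $A_k=0$, scalar sensors with independent noises, and rational data written in binary.*

*Proof.* Determinant bounds give, in polynomial time, a rational $\delta>0$ with two properties. If the span of a subset of the $c_i$ does not contain $a$, its squared distance from $a$ is at least $\delta$. If a minimal subset does span $a$, the coefficients have squared norm at most $1/\delta$.

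Let the state have covariance $I$, and let sensor $i$ observe $c_i'x$ with noise variance $\delta^2/8$. With $\Pi=aa'/|a|^2$, set
$$\Delta=\frac{\delta}{2|a|^2}\Pi+2(I-\Pi).$$
Let $V_1$ and $V_2$ be the two optimal values. The error covariance of a Gaussian-shaped trigger here never exceeds $\overline P$, so $V_1\le V_2$.

Choose $Y^{(i)}=8/\delta^2$ on an optimal subset and $Y^{(i)}=0$ elsewhere. Then $a'\overline Pa\le\delta/4$, and
$$\overline P\le2\Pi\overline P\Pi+2(I-\Pi)\overline P(I-\Pi)\le\Delta.$$
Hence $V_2\le k^*$.

Conversely, apply Theorem 2 to a feasible convex policy with $\lambda=\max(1,\mathbb E|T|)/m$. The resulting schedule estimates $a'x$ with mean squared error at most $\delta/2$. It must therefore span $a$ with probability at least $1/2$. It follows that
$$k^*\le2c_0(1+\ln m)^6\max(1,V_1).$$
Thus $\max(1,V_1)$ and $\max(1,V_2)$ both approximate $k^*$ within a polylogarithmic factor. This factor is absorbed by replacing $\alpha$ with $\alpha/2$. ∎

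## VI. Example

A standard censoring calculation gives lower bounds. Let the states $x_k$ be independent $\mathcal N(0,1)$ variables, observed by one sensor with independent noise of unit variance. Put $z_k=y_k/\sqrt2$. An offline schedule of rate $\lambda'$ has average error $1-\lambda'/2$.

The threshold trigger $|z_k|>t$ has rate $\lambda=\Pr(|z_k|>t)$ and error
$$1-\tfrac12\mathbb E\big[z_k^2;\ |z_k|>t\big]\le1-\tfrac12\lambda t^2.$$
As $\lambda\to0$, matching it requires $\lambda'\ge(2-o(1))\lambda\ln(1/\lambda)$. The exponent in Theorem 2 therefore cannot be smaller than one.

The stochastic trigger with silence probability $\exp(-Yz_k^2/2)$ has $1-\lambda=(1+Y)^{-1/2}$. Given silence, $z_k$ has variance $(1-\lambda)^2$. The error is thus $\tfrac12+\tfrac12(1-\lambda)^3$, and matching it requires $\lambda'\ge1-(1-\lambda)^3$. Theorem 3 is sharp at every rate.

## VII. Conclusion

For linear Gaussian systems with measurements of bounded dimension, convex event triggers save at most a factor polylogarithmic in $1/\lambda$ over randomized offline schedules. This holds with arbitrary feedback of past packets, exact nonlinear estimation and LQG control. Gaussian-shaped triggers save at most a factor of three, so their exact Kalman filter can cost a logarithmic factor in rate. It remains open whether the exponent 6 can be lowered to 1, and whether a similar bound holds for nonconvex silence sets.

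## References

[1] S. Weerakkody, Y. Mo, B. Sinopoli, D. Han, and L. Shi, "Multi-sensor scheduling for state estimation with event-based, stochastic triggers," *IEEE Trans. Autom. Control*, 2016; arXiv:1502.03068.

[2] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," *IEEE Trans. Autom. Control*, 2015.

[3] M. Miskowicz, "Send-on-delta concept: An event-based data reporting strategy," *Sensors*, 2006.

[4] J. Wu, Q.-S. Jia, K. H. Johansson, and L. Shi, "Event-based sensor data scheduling: Trade-off between communication rate and estimation quality," *IEEE Trans. Autom. Control*, 2013.

[5] K. J. Åström and B. M. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," *Proc. IEEE CDC*, 2002.

[6] D. Meister, F. Aurzada, M. A. Lifshits, and F. Allgöwer, "Time- versus event-triggered consensus of a single-integrator multi-agent system," *Nonlinear Anal. Hybrid Syst.*, 2024.

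[7] S. Trimpe and M. C. Campi, "On the choice of the event trigger in event-based estimation," *Proc. EBCCSP*, 2015.

[8] H. Yu, J. Shang, and T. Chen, "On stochastic and deterministic event-based state estimation," *Automatica*, 2021.

[9] E. J. Schmitt and B. Noack, "A unified framework for innovation-based stochastic and deterministic event triggers," arXiv:2503.13043, 2025.

[10] E. J. Msechu and G. B. Giannakis, "Sensor-centric data reduction for estimation with WSNs via censoring and quantization," *IEEE Trans. Signal Process.*, 2012.

[11] B. Z. Bobrovsky, E. Mayer-Wolf, and M. Zakai, "Some classes of global Cramér–Rao bounds," *Ann. Statist.*, 1987.

[12] R. Eldan, "Thin shell implies spectral gap up to polylog via a stochastic localization scheme," *Geom. Funct. Anal.*, 2013.

[13] F. Nazarov, "On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure," *Geometric Aspects of Functional Analysis*, 2003.

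[14] S. Lovett and R. Meka, "Constructive discrepancy minimization by walking on the edges," *SIAM J. Comput.*, 2015.

[15] D. Russo and J. Zou, "How much does your data exploration overfit? Controlling bias via information usage," *IEEE Trans. Inf. Theory*, 2020.

[16] M. B. Cohen, C. Musco, and J. Pachocki, "Online row sampling," *Theory of Computing*, 2020.

[17] L. Ye, N. Woodford, S. Roy, and S. Sundaram, "On the complexity and approximability of optimal sensor selection and attack for Kalman filtering," *IEEE Trans. Autom. Control*, 2021.

[18] E. Amaldi and V. Kann, "On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems," *Theoret. Comput. Sci.*, 1998.

[19] S. Arora, L. Babai, J. Stern, and Z. Sweedyk, "The hardness of approximate optima in lattices, codes, and systems of linear equations," *J. Comput. Syst. Sci.*, 1997.

[20] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.

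[21] H. J. Brascamp and E. H. Lieb, "On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation," *J. Funct. Anal.*, 1976.

[22] R. E. Barlow, A. W. Marshall, and F. Proschan, "Properties of probability distributions with monotone hazard rate," *Ann. Math. Statist.*, 1963.

## Appendix

### Proof of Lemma 1

For a bounded Lipschitz vector field $X$ with Jacobian $DX$, put $\delta X=(z-\bar z)'X-\operatorname{tr}DX$. Under $\mathcal N(\bar z,I)$, integration by parts gives [20, Sec. 1.3]
$$\mathbb E\,\delta X=0,\qquad\mathbb E[z\,\delta X]=\mathbb EX,\qquad\mathbb E(\delta X)^2=\mathbb E\big[|X|^2+\operatorname{tr}((DX)^2)\big].$$
If $X$ is supported in $\Omega$, these identities also hold under the conditioned law, which we use from now on. Expanding $\mathbb E(a'(z-\mathbb Ez)-\delta X)^2\ge0$ gives
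$$\operatorname{Var}(a'z)\ge\mathbb E\big[2a'X-|X|^2-\operatorname{tr}((DX)^2)\big]. \tag{13}$$

On $\Omega$, define
$$P=\Big(I+\sum_j\psi_jB_j'B_j\Big)^{-1},\qquad V=Pa,\qquad b_j=B_jV.$$
Then
$$a'V=|V|^2+\sum_j\psi_j|b_j|^2\le|a|^2. \tag{14}$$
By the Lipschitz assumption, almost everywhere $\nabla\psi_j=\psi_jB_j'\alpha_j$ for a vector $\alpha_j$ with
$$|\alpha_j|^2\le\coth^2(e_j/2)=1+\psi_j.$$

Let $\Phi$ be the matrix with block rows $\sqrt{\psi_j}B_j$. Put $\Xi=\Phi P\Phi'$ and $\Lambda=\operatorname{diag}(b_j\alpha_j')$. Differentiating the inverse gives $DV=-P\Phi'\Lambda\Phi$.

We have $0\le\Xi\le I$. Since $P\le(I+\psi_jB_j'B_j)^{-1}$ and $\|B_j\|\le1$, the diagonal blocks satisfy $\Xi_{jj}\le\psi_j(1+\psi_j)^{-1}I$. Hence
$$\begin{aligned}|\operatorname{tr}((DV)^2)|=|\operatorname{tr}((\Lambda\Xi)^2)|&\le\operatorname{tr}(\Lambda\Xi^2\Lambda')\\&\le\sum_j|b_j|^2\alpha_j'\Xi_{jj}\alpha_j\le\sum_j\psi_j|b_j|^2.\end{aligned} \tag{15}$$
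Taking $X=V$ in (13) and using (14) and (15) gives $\operatorname{Var}(a'z)\ge\mathbb E\,a'Pa$, which is the claim. It remains to justify this choice of $X$.

For $0<\eta\le1$, let
$$\chi=\prod_j\min\{1,(e_j/\eta-1)_+\}.$$
The field $X=\chi V$, extended by zero, is bounded, Lipschitz and supported in $\Omega$. It satisfies
$$\operatorname{tr}((DX)^2)=\chi^2\operatorname{tr}((DV)^2)+2\chi\,\nabla\chi'(DV)V+(\nabla\chi'V)^2.$$
By (14), $|\Phi V|\le|a|$. Also $\Phi(DV)V=-\Xi\Lambda\Phi V$, and block $j$ of $\Lambda\Phi V$ has norm at most $(1+\psi_j)|b_j|^2\le2|a|^2$.

Thus both $f=V$ and $f=(DV)V$ satisfy $|B_jf|\le c\sinh(e_j/2)$, with $c$ depending only on $a$ and $q$. Therefore
$$|\nabla\chi'f|\le c\,\frac{\sinh\eta}{\eta}\sum_j\mathbf 1\{e_j\le2\eta\}.$$
The right side is bounded and tends to zero pointwise on $\Omega$ as $\eta\to0$. Dominated convergence gives (13) for $X=V$. ∎

### Proof of Lemma 3

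We use three standard facts.

- Marginals of log-concave functions are log-concave [21].
- A standard Gaussian conditioned on a convex set has covariance at most $I$ [21].
- A nonnegative log-concave random variable has standard deviation at most its mean [22].

Let a standard Gaussian on an affine space, conditioned on a closed convex set $K$, have mean $c$ and covariance $\Theta$. The three facts give
$$|\Theta u|\le(u'\Theta u)^{1/2}\le\sup_{z\in K}u'(z-c)$$
for every $u$. By separation,
$$c+\Theta h\in K\qquad\text{for all }|h|\le1. \tag{16}$$

*Step 1: A bound on conditional means.* Let $F\supseteq T$ be a random set with $\mathbb E|F|\le a$, where $a\ge\lambda N$. We claim that $\mu=\mathbb E[g\mid\omega,T,F,y_F]$ satisfies
$$\mathbb E|\mu|^2\le\kappa a/2. \tag{17}$$

Write $\mu=\mu_{T,F}(\omega,y_F)$. For fixed sets $\mathsf t,\mathsf f$, define
$$X_{\mathsf t,\mathsf f}=\mu_{\mathsf t,\mathsf f}'P_{\mathsf f}g-\tfrac12|P_{\mathsf f}\mu_{\mathsf t,\mathsf f}|^2+\tfrac14|(I-P_{\mathsf f})g|^2-\tfrac12s|\mathsf f|.$$
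The vector $P_{\mathsf f}g$ is independent of $(\omega,y_{\mathsf f})$, and $I-P_{\mathsf f}$ has rank at most $s|\mathsf f|$. Hence
$$\mathbb E[e^{X_{\mathsf t,\mathsf f}}\mid\omega]\le(2/e)^{s|\mathsf f|/2}\le1.$$
Let $\pi$ be the distribution of $(T,F)$ given $\omega$. Summing over $\mathsf t,\mathsf f$ gives $\mathbb E[\pi(T,F)e^{X_{T,F}}]\le1$. By Jensen's inequality and (7),
$$\mathbb EX_{T,F}\le H(T,F\mid\omega)\le2\ell a.$$
Moreover, $\mathbb E\mu'P_Fg=\mathbb E|P_F\mu|^2$ and $(I-P_F)g=(I-P_F)\mu$. So $\mathbb EX_{T,F}\ge\frac14\mathbb E|\mu|^2-\frac12sa$, and (17) follows.

*Step 2: Shrinking the cell.* We shrink the cell toward its mean until its boundary reaches $g$, reveal the slot responsible, and repeat.

Stage $i$ has information $\mathcal H_i$, a set $F_i$, the affine space $\mathcal A_i=\{z:U_jz=y_j,\ j\in F_i\}$ of dimension $n_i$, and a cell
$$K_i=\{z\in\mathcal A_i:\ U_jz\in Z_{j,i}\text{ for all }j\notin F_i\},$$
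where the $Z_{j,i}$ are closed and convex. Let $\nu_i$ be the probability measure on $\mathcal A_i$ with density proportional to $e^{-|z|^2/2}$. We maintain the property that, given $\mathcal H_i$, the law of $g$ is $\nu_i$ conditioned on $K_i$. This holds initially with $\mathcal H_0=\mathcal I_N$ and $F_0=T$.

Let $c_i$ and $\Theta_i$ be the mean and covariance of this law. Define
$$K_i(u)=c_i+e^{-u}(K_i-c_i),\qquad\tau_i=\sup\{u\ge0:g\in K_i(u)\}.$$
The point $c_i$ lies in the interior of $K_i$ relative to $\mathcal A_i$. For $j\notin F_i$, the gauge
$$p_j(z)=\inf\{b>0:\ U_j(c_i+(z-c_i)/b)\in Z_{j,i}\}$$
is therefore finite and convex on $\mathcal A_i$. It depends only on $U_jz$, and $e^{-\tau_i}=\max_jp_j(g)$, with an empty maximum equal to zero.

If $\tau_i=\infty$, stage $i$ lasts forever. Otherwise let $j$ be the first slot attaining the maximum. Add $j$ to $F_i$, add $(j,y_j)$ to $\mathcal H_i$, and set
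$$K_{i+1}=K_i(\tau_i)\cap\{z:U_jz=y_j\}.$$
The new information determines $\tau_i$. On $\mathcal A_{i+1}$ it imposes $p_l<e^{-\tau_i}$ for $l<j$ and $p_l\le e^{-\tau_i}$ for $l>j$. This convex set almost surely has positive measure, and its closure is $K_{i+1}$. Its boundary has measure zero, so the required property of the conditional law is preserved.

At most $N$ stages end. Put $t_i=\tau_0+\dots+\tau_{i-1}$, and let $i(t)$ be the stage with $t_i\le t<t_{i+1}$. Write $F(t)$, $c(t)$ and $\Theta(t)$ for the quantities of that stage. Set
$$a(t)=\lambda N+\mathbb E\,i(t)\ge\mathbb E|F(t)|.$$

*Step 3: Counting stages.* Let
$$Q_i(u)=\Pr(\tau_i\ge u\mid\mathcal H_i)=\frac{\nu_i(K_i(u))}{\nu_i(K_i)}.$$
Substitute $z=c_i+e^{-u}(x-c_i)$ in the numerator and differentiate. This shows that $Q_i$ is continuously differentiable, with hazard rate
$$\phi_i(u)\triangleq-\frac{d}{du}\ln Q_i(u)=\mathbb E\big[n_i-g'(g-c_i)\ \big|\ \mathcal H_i,\ \tau_i\ge u\big]. \tag{18}$$
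In particular, $\phi_i(0)=n_i-\operatorname{tr}\Theta_i$.

The set $\{(z,b):b>0,\ z\in c_i+b(K_i-c_i)\}$ is convex. Hence $b\mapsto\nu_i(c_i+b(K_i-c_i))$ is log-concave. Comparing its logarithmic derivatives at $b=e^{-u}$ and $b=1$ gives
$$\phi_i(u)\ge e^{-u}\phi_i(0). \tag{19}$$

Sum (18) over the events $\{i(t)=i\}$ and use $\mathbb E|g|^2=n$. The dimension cancels, leaving
$$f(t)\triangleq\mathbb E\big[n-n_{i(t)}+\phi_{i(t)}(t-t_{i(t)})\big]=\mathbb E\,g'c(t). \tag{20}$$
The expected number of completed stages is the integral of the expected hazard rate. Since $n\ge n_i$,
$$a(t)\le\lambda N+\int_0^tf(r)\,dr. \tag{21}$$

We now bound $f(t)$ for fixed $t$. The data $(\omega,T,F(t),y_{F(t)})$ determine the process up to time $t$. Indeed, each revealed slot is the first maximizer of the gauge among the remaining elements of $F(t)$. Let $\mu$ be the conditional mean of $g$ given these data. Then $f(t)=\mathbb E\mu'c(t)$.

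Starting from $\mathcal I_N$, expose the outcomes of the stages one at a time. If a stage does not end by time $t$, expose only this fact and stop. The successive conditional means of $g$ form a martingale with final value $\mu$. Its $i$th value equals $c_i$ on $\{t_i\le t\}$, so $c(t)$ is one of its values. Doob's inequality gives $\mathbb E|c(t)|^2\le4\mathbb E|\mu|^2$. By the Cauchy–Schwarz inequality and (17),
$$f(t)\le2\,\mathbb E|\mu|^2\le\kappa a(t).$$
Gronwall's inequality applied to (21) now yields $a(t)\le\lambda Ne^{\kappa t}$. Therefore
$$\int_0^{1/\kappa}f(t)\,dt\le(e-1)\lambda N. \tag{22}$$

*Step 4: The matrix $\Gamma$.* Define
$$\Gamma=\kappa\int_0^{1/\kappa}\Theta(t)\,dt.$$
Then $0\le\Gamma\le I$. We have $\operatorname{tr}(I-\Theta_i)=n-n_i+\phi_i(0)$ and $\kappa\ge20$. Hence (19), (20) and (22) give
$$\mathbb E\operatorname{tr}(I-\Gamma)\le\kappa e^{1/\kappa}(e-1)\lambda N\le2\kappa\lambda N.$$

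Finally, $K_i(u)=e^{-u}K_i+(1-e^{-u})c_i$ and $K_{i+1}\subseteq K_i(\tau_i)$. The vector $g$ belongs to the shrinking cell at all times. By induction over the stages, for $t=1/\kappa$ there is an $x\in K_0$ such that
$$g=e^{-t}x+\int_0^te^{r-t}c(r)\,dr.$$
Consequently
$$g+\Gamma h=e^{-t}x+\int_0^te^{r-t}\big(c(r)+\kappa e^{t-r}\Theta(r)h\big)\,dr.$$
If $|h|\le1/(2\kappa)$, then $|\kappa e^{t-r}h|\le1$. By (16), each point in parentheses lies in $K_{i(r)}\subseteq K_0$. The right side is thus an average of points of the closed convex set $K_0$, so $g+\Gamma h\in K_0$. ∎
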